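# Certifying and calibrating weighted survival analysis: doubly robust inference at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust confidence intervals for treatment-specific survival rest on large-sample approximations and can under-cover when the working models are large. We construct intervals whose coverage is guaranteed at every sample size $n$. The setting is discrete time with baseline covariates, no unmeasured confounding and non-informative censoring. Beyond this, coverage requires only that one of two arbitrary working models be correct: a model for treatment and censoring, or a model for survival.

Under a positivity condition, if both models have entropy complexity $o(\sqrt n)$, a sequential calibration algorithm makes the intervals agree with Wald intervals to first order. The nonparametric efficiency bound is attainable when both models are correct, or when one is correct and the data distribution is fixed. For $s$-sparse logistic and Cox models with $p$ bounded covariates, bounded linear predictors and unrestricted baseline hazards on $K$ time points, it suffices that $s\log(pn)=o(\sqrt n)$ and $\log K=o(n^{1/4})$. The sparsity condition cannot be weakened when $n^2\le p\le e^{\sqrt n}$. We also treat an average hazard ratio. The algorithm enumerates nets of the models and is not computationally practical for large models.

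## 1 Introduction

Observational studies with time-to-event outcomes require adjustment for both treatment selection and censoring. Augmented inverse probability weighted (IPW) estimators remain consistent if either the weights or the conditional survival probabilities are correctly modeled (Robins & Rotnitzky 1992). It is harder to obtain confidence intervals with the same protection.

Xu et al. (2026) showed that the weighted Kaplan–Meier estimator is an augmented IPW estimator, and derived doubly robust intervals through calibrated estimation. Their censoring and hazard models are constant in the covariates, and the number of time points is fixed. Their guarantee is asymptotic. In their simulation with $n=1000$ and $p=200$, the best nominal 95% interval for the hazard ratio has 88.6% coverage.

Two lines of work bear on these limitations. The first develops doubly robust inference in large samples.

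- Regularized calibrated estimation allows one model to be wrong, provided that its fitted coefficients have a sparse limit (Tan 2020; Smucler et al. 2019; Ghosh & Tan 2022). Zhang et al. (2021) extend it to two treatment periods.
- For uncensored outcomes, one nuisance function may be left unrestricted (Athey et al. 2018; Hirshberg & Wager 2021; Wang & Shah 2024), even without knowing which (Liu et al. 2023).
- Díaz (2019), Luo & Xu (2022) and van der Laan et al. (2024) allow flexible learners under rate or orthogonality conditions.

The second line gives nominal coverage in finite samples. It covers bounded means (Romano & Wolf 2000; Ming et al. 2026), survival under special or known censoring mechanisms (Fay et al. 2013; Hultberg et al. 2026), and treatment effects under an outcome model with Gaussian errors (Armstrong & Kolesár 2021). These guarantees are not doubly robust.

We show that double robustness, finite-sample coverage and first-order efficiency can hold together, with covariate-dependent censoring and high- or infinite-dimensional models. To our knowledge, this combination is new even without censoring. Our contributions are as follows.

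- We construct a data-based upper bound, or *certificate*, for the bias of an augmented IPW survival curve. It is valid at every $n$ if either model is correct (Propositions 1 and 2). No positivity, smoothness or complexity condition is needed.
- We give a calibration algorithm under which the certificate is of second order (Proposition 3). The misspecified model need not have a limit of any kind, and no eigenvalue condition is used.
- We obtain finite-sample intervals of Wald length for survival probabilities, their linear contrasts and an average hazard ratio (Propositions 4 and 5).
- We verify the complexity condition for sparse logistic and Cox models, and show that the resulting sparsity threshold is sharp (Propositions 6 and 7).

Several ingredients come from elsewhere. Maximizing over a nuisance parameter to secure validity is in the spirit of Berger & Boos (1994). Choosing forecasts so that a mixture of tests cannot grow is defensive forecasting (Vovk et al. 2005). Related ideas underlie multicalibration (Hébert-Johnson et al. 2018), its online-to-batch form (Gupta et al. 2022), and its use in place of propensity weighting (Kim et al. 2022). We replace a fixed point by a no-regret loop as in Zhang et al. (2025), and use a negative quadratic drift as in Liang et al. (2015). The new ingredient is the pair of scores in Section 4.1. They bound the bias when a candidate model is true, and have negative drift under the forecast, with constants free of $K$.

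Section 2 gives the setup and Section 3 reviews existing tools. Section 4 develops the certificate, Section 5 the calibration, and Section 6 the high-dimensional results. Proofs are in the Supplement.

## 2 Setup

We observe $n$ independent copies of $(Y,\Delta,A,X)$, where $A\in\{0,1\}$ is the treatment, $X$ contains baseline covariates, $Y=\min(U,C)$ and $\Delta=1\{U\le C\}$. Here $(U,C)=(U^{(A)},C^{(A)})$. For times $u_0<\dots<u_{K+1}$, the potential event time $U^{(a)}$ lies in $\{u_1,\dots,u_{K+1}\}$ and the potential censoring time $C^{(a)}$ lies in $\{u_0,\dots,u_K\}$. Throughout, we assume
$$A\perp U^{(a)}\mid X,\qquad U^{(a)}\perp C^{(a)}\mid A=a,X.\tag{1}$$
The targets are $S_{at}=P(U^{(a)}>u_t)$, $t=1,\dots,K$.

Fix an arm $a$ and suppress it where possible. Define
$$R_k=1\{A=a,\,Y\ge u_k\},\qquad V_k=R_k1\{(Y,\Delta)\ne(u_k,1)\},\qquad V_0=1.$$
The *path* $O=(R_1,V_1,\dots,R_K,V_K)$ is a nonincreasing binary sequence, so it has $2K+1$ possible values. Let
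$$G_k^*(x)=P(A=a,\,C^{(a)}\ge u_k\mid X=x),\qquad S_k^*(x)=P(U^{(a)}>u_k\mid X=x)$$
for $k\ge1$, with $G_0^*=S_0^*=1$. By (1),
$$E(R_k\mid X)=G_k^*S_{k-1}^*,\qquad E(V_k\mid X)=G_k^*S_k^*.\tag{2}$$

A *weight model* $\mathcal G$ is any nonempty set of measurable maps from $x$ to nonincreasing sequences $(G_k(x))\in[0,1]^K$. It is correct if one member equals $G^*$ almost surely. A *survival model* $\mathcal M$ is any nonempty set of measurable maps from $x$ to $(m_k(x))\in[0,1]^K$. It is correct if one member satisfies $S_k^*=\prod_{j\le k}m_j$ for all $k$, almost surely. Each arm has its own pair of models.

The analyst chooses $\kappa\in(0,1)$, and we write $L=1/\kappa$. Our results on length, but not those on coverage, use the positivity condition
$$G_K^*(X)S_K^*(X)\ge\kappa\quad\text{almost surely}.\tag{3}$$
From now on, $C$ denotes a constant that depends only on $\kappa$ unless stated otherwise.

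## 3 Existing methods

### 3.1 Augmented IPW estimation

Fix $t$. Let $1=w_0\le\dots\le w_t$ be weights and let $0\le\mu_0\le\dots\le\mu_t=1$ be predicted probabilities of surviving past $u_t$. Define the event and censoring residuals
$$d_k(\mu)=V_k\mu_k-R_k\mu_{k-1},\qquad c_k(w)=w_kR_k-w_{k-1}V_{k-1}.$$
The augmented IPW function has the two forms
$$\varphi_t(w,\mu)=\mu_0+\sum_{k=1}^t w_kd_k(\mu)=w_tV_t-\sum_{k=1}^t\mu_{k-1}c_k(w).\tag{4}$$
When $w$ and $\mu$ are functions of $X$, (2) gives
$$\begin{aligned}E\{d_k(\mu)\mid X\}&=G_k^*(S_k^*\mu_k-S_{k-1}^*\mu_{k-1}),\\ E\{c_k(w)\mid X\}&=S_{k-1}^*(G_k^*w_k-G_{k-1}^*w_{k-1}).\end{aligned}\tag{5}$$
Hence $E(\varphi_t\mid X)=S_t^*$ if either $w_k=1/G_k^*$ for all $k$, or $S_k^*\mu_k=S_t^*$ for all $k$.

With covariate-free censoring and survival probabilities fitted by calibration, the sample mean of (4) is the weighted Kaplan–Meier estimator (Xu et al. 2026, Proposition 1). Calibration in that sense sets derivatives of the mean of (4) to zero at one fitted parameter value. We will instead control its change when either argument is replaced by any member of a working model.

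### 3.2 Confidence limits for a bounded mean

Consider $N\ge2$ values in a known interval of length $B$, with sample standard deviation $\hat\sigma$. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution, with $0<\alpha<1/2$. Put $\alpha'=(\alpha/4)\min\{1,(B^2/N)^{1/4}\}$ and
$$\mathrm{hw}_\alpha=\frac1{\sqrt N}\max\left\{z_{\alpha-2\alpha'}\Big(\hat\sigma+B\sqrt{\tfrac{2\log(1/\alpha')}{N-1}}\Big),\ \frac{B}{2\alpha'\sqrt{N\alpha}}\right\}.$$
This half-width, in the style of Romano & Wolf (2000), has two properties that are verified in the Supplement.

**(M1)** For independent and identically distributed values, the sample mean exceeds the true mean by more than $\mathrm{hw}_\alpha$ with probability at most $\alpha$. The same holds in the other direction.

**(M2)** If $B=o(\sqrt N)$, $\hat\sigma$ is bounded and $\alpha_N\to\alpha$, then $\sqrt N\,\mathrm{hw}_{\alpha_N}=z_\alpha\hat\sigma+o(1)$.

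Any limits with these properties can be used instead. See Ming et al. (2026) for sharper bounded-mean intervals.

## 4 Certifying weighted survival analysis

### 4.1 Scores that bound the bias

A *forecast* is a distribution $q$ of the path with $q(V_K=1)\ge\kappa$. Let $\mathcal Q$ be the set of forecasts. Each $q$ determines nonincreasing sequences $G^q,S^q$ through (2), with $G_k^qS_k^q\ge\kappa$. Put
$$w_k^q=1/G_k^q,\qquad\mu_k^q=S_t^q/S_k^q,\qquad\varphi_t(q)=\varphi_t(w^q,\mu^q).$$

Represent a member of $\mathcal G$ by its truncated weights $w_k=\min(1/G_k,2L)$, $k\le t$. Represent a member of $\mathcal M$ by $\mu_k=\prod_{j=k+1}^tm_j$. We call these *candidates*, and evaluate them at the covariate value $x$.

For a weight candidate $w$ and a sign $\tau=\pm1$, define
$$g_k=\sum_{j=k}^t(w_j-w_j^q)(\mu_j^q-\mu_{j-1}^q),\qquad T=\sum_{k=1}^t\mu_{k-1}^qc_k(w),\qquad r=(\kappa w_t-1)_+,$$
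$$Z=\tau\{\varphi_t(q)-\varphi_t(w,\mu^q)\}-\kappa\sum_{k=1}^tg_k\mu_{k-1}^qc_k(w)+3r(r-2T).\tag{6}$$
For a survival candidate $\mu$, define
$$h_k=\sum_{j=1}^k(\mu_{j-1}-\mu_{j-1}^q)(w_j^q-w_{j-1}^q),$$
$$Z=\tau\{\varphi_t(q)-\varphi_t(w^q,\mu)\}+\kappa\sum_{k=1}^th_kw_k^qd_k(\mu).\tag{7}$$
We write these scores as $Z_\zeta(q,x,o)$, where $\zeta$ consists of $\tau$, $t$ and the candidate.

In each score, the first term measures the bias if the candidate is true. The second term then has mean zero, apart from truncation, but it has negative mean under a forecast that disagrees with the candidate. The last term of (6) pays for truncation.

**Proposition 1.** *For every $\zeta$ and $q\in\mathcal Q$, the following hold.*

*(i) $|Z_\zeta|\le39L$, and $Z_\zeta$ is $C$-Lipschitz in the candidate for the maximum norm over $k$.*

*(ii) $E_qZ_\zeta^2\le-729L^3E_qZ_\zeta$.*

*(iii) If the candidate comes from a true member of its model, then almost surely*
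$$E(Z_\zeta\mid X)\ge\tau\big[E\{\varphi_t(q)\mid X\}-S_t^*(X)\big].$$
*Here $q$ may depend on $X$, and (3) is not required.*

### 4.2 Finite-sample inference

Split the data into a training sample of size $n_0$ and an evaluation sample of size $n_1=n-n_0\ge2$. From the training sample, obtain in any way a finite list of measurable maps $x\mapsto q(x)\in\mathcal Q$. A bar denotes the average over this list. Thus $\bar\varphi_t(X,O)$ averages $\varphi_t(q(X))$, and $\bar Z_\zeta(X,O)$ averages $Z_\zeta(q(X),X,O)$.

Let $\mathbb P_n$ denote the evaluation-sample mean and $P$ the expectation given the training sample. The estimator is $\hat S_{at}=\mathbb P_n\bar\varphi_t$. For $\delta\in(0,1)$, put $\ell=\log(4K/\delta)$ and define the certificate
$$\hat b=\sup_\zeta\left\{\mathbb P_n\bar Z_\zeta+\hat\sigma_\zeta\sqrt{\frac{2\ell}{n_1}}+\frac{182L\ell}{n_1-1}\right\}_+,\tag{8}$$
where $\hat\sigma_\zeta$ is the sample standard deviation of $\bar Z_\zeta$. The supremum runs over both signs, all times and both models. If it is not measurable, coverage is understood as inner probability.

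Consider also a contrast $\theta=\sum_{a,t}\omega_{at}S_{at}$, such as a difference of survival probabilities or of restricted mean survival times. Let $\hat\theta$ and $\hat\sigma$ be the evaluation-sample mean and standard deviation of $\sum\omega_{at}\bar\varphi_{at}$. This variable is bounded in absolute value by $3L\|\omega\|_1$. With $\hat b$ the larger certificate of the arms involved, and $2\delta<\alpha<1/2$, set
$$\hat\theta^\pm=\hat\theta\pm\big(\mathrm{hw}_{\alpha-2\delta}+\|\omega\|_1\hat b\big).\tag{9}$$

**Proposition 2.** *Suppose that, in each arm involved, either the weight model or the survival model is correct. Then the following hold for every $n$, $K$ and training method.*

*(i) In each such arm, $\max_t|P\bar\varphi_t-S_{at}|\le\hat b$ with probability at least $1-\delta$.*

*(ii) Each of the events $\{\theta<\hat\theta^-\}$ and $\{\theta>\hat\theta^+\}$ has probability at most $\alpha$.*

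*(iii) In each such arm, with probability at least $1-\alpha-\delta$,*
$$\max_t|\hat S_{at}-S_{at}|\le\hat b+L\big\{16+5\sqrt{\log(1/\alpha)}\big\}/\sqrt{n_1}.$$

The correct model may differ between arms. A poor choice of $\kappa$ or of the training method can lengthen the intervals but cannot invalidate them. It remains to make $\hat b$ smaller than $n^{-1/2}$, which is the role of calibration.

## 5 Calibrating weighted survival analysis

### 5.1 Sequential calibration

For two indices $\zeta$ with the same sign, time and model, define their distance as the supremum over $k$ and $x$ of the absolute difference between the candidates. Otherwise, let the distance be infinite. Let $H(\epsilon)$ be the logarithm of the size of a smallest $\epsilon$-net of indices, so that $H(\epsilon)\ge\log(4K)$. The complexity of the pair of models is
$$\psi_n=\inf_{0<\epsilon\le1}\left\{H(\epsilon)+n\epsilon^2+\sqrt n\int_0^\epsilon\sqrt{H(v)}\,dv\right\},\tag{10}$$
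which we assume to be finite. For example, $H(\epsilon)=O(\epsilon^{-\rho})$ with $0<\rho<2$ gives $\psi_n=O(n^{\rho/(2+\rho)})=o(\sqrt n)$.

**Tests.** Put $\lambda=\kappa^3/1458$, $\eta_0=\lambda/32$ and $y_\zeta=Z_\zeta+\lambda Z_\zeta^2$. Choose $\epsilon_0$ attaining (10) within a factor of two. Take smallest nets at radii $\epsilon_j=2^{-j}\epsilon_0$, stopping at the first $\epsilon_j\le1/n$, and write $H_j=H(\epsilon_j)$. Give each point at level $j\ge1$ a nearest *parent* at level $j-1$.

A test consists of a function $v(q,x,o)$, a rate $\eta_v$ and an initial weight $W_v$. We use three kinds.

- For each $\zeta$ at level 0, take $v=y_\zeta$, $\eta_v=\eta_0$ and $W_v=e^{-H_0}/4$.
- For each $\zeta$ at level $j\ge1$ with parent $\zeta'$, take $v=y_\zeta-y_{\zeta'}$, omitting zero functions, with
$$\eta_v=\frac{\min\{1,\sqrt{(H_j+j+2)/n_0}\}}{2\|v\|_\infty},\qquad W_v=2^{-j-2}e^{-H_j}.$$
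- For each member $q^\circ$ of a finite nonempty set $\mathcal R$ of *references*, take the test described next.

A reference is a measurable map from $x$ to a path distribution. References serve only to reduce variance. Let $\mathcal E$ consist of the functions $\pm\sum_{j\le k}(V_{j-1}-R_j)$ and $\pm\sum_{j\le k}(R_j-V_j)$, $k\le K$. Define the Kolmogorov distance
$$D(q,q')=\max_{\chi\in\mathcal E}(E_{q'}\chi-E_q\chi).$$
The test for $q^\circ$ is the first $\chi$ attaining $D(q,q^\circ(x))$. Its rate is $\min\{1/2,\sqrt{\log(2|\mathcal R|)/n_0}\}$ and its weight is $1/(2|\mathcal R|)$.

The initial weights sum to at most one, and $\eta_v\|v\|_\infty\le1/2$ for every test. Define
$$\tilde v=\eta_v(v-E_qv)-\eta_v^2E_qv^2.$$

**Algorithm.** Put $I=\lceil4n_0^2\log(2K+1)\rceil$. For training subjects $i=1,\dots,n_0$, perform the following steps.

1. With the current weights, form $F_i(q,x,o)=\sum_vW_ve^{\tilde v(q,x,o)}/\sum_vW_v$.
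2. For any $x$, start from the uniform path distribution $\rho_1$. For $j=1,\dots,I$, let $q_{ij}(x)$ be $(1-\kappa)\rho_j$ plus mass $\kappa$ at the path with $V_K=1$, and update
$$\rho_{j+1}(o)\propto\rho_j(o)\exp\left\{e^{-1}\sqrt{8\log(2K+1)/I}\;F_i(q_{ij}(x),x,o)\right\}.$$
3. Multiply each $W_v$ by $\exp\{I^{-1}\sum_j\tilde v(q_{ij}(X_i),X_i,O_i)\}$.

The list used in Section 4.2 consists of all the maps $q_{ij}$.

Under (3), let $q^*(x)$ be the true conditional distribution of the path, and put $\varphi_t^*=\varphi_t(q^*(X))$. Then $\varphi_t^*-S_{at}$ is the nonparametric efficient influence function.

**Proposition 3.** *Suppose that (3) holds and $n_0\le n_1$. Neither model needs to be correct. For every $\xi\ge1$, with probability at least $1-6e^{-\xi}$,*
$$\hat b\le C\xi\,\frac{\psi_n+\log(1/\delta)}{n_0}\tag{11}$$
*and*
$$P\max_t(\bar\varphi_t-\varphi_t^*)^2\le C\min_{q^\circ\in\mathcal R}E\,D\{q^\circ(X),q^*(X)\}+C\xi\sqrt{\frac{\log(2|\mathcal R|)}{n_0}}.\tag{12}$$

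The rate in (11) is the square of the usual nuisance estimation rate. It is obtained although the truth may be far from one of the models. The number of time points enters only through $H$.

### 5.2 Calibrated inference for survival probabilities

In asymptotic statements, $\kappa$ and $\alpha$ are fixed, while the data distribution, $K$, the models and the references may depend on $n$. We use the following condition.

**Condition A.** In each arm involved, (3) holds and at least one model is correct. The largest complexity among these arms satisfies $\psi_n=o(\sqrt n)$. The algorithm uses $n_0=\lceil n^{3/4}\psi_n^{1/2}\rceil$ and $\delta=1/n$.

Call the references *adequate* if $\log|\mathcal R|=o(n_0)$ and the minimum in (12) tends to zero.

**Proposition 4.** *Suppose that Condition A holds and $\|\omega\|_1$ is bounded.*

*(i) The limits (9) satisfy*
$$\hat\theta^\pm=\hat\theta\pm z_\alpha\hat\sigma/\sqrt n+o_p(n^{-1/2}),$$
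*and $\hat\sigma$ is bounded. If $1/\hat\sigma=O_p(1)$, then $\sqrt n(\hat\theta-\theta)/\hat\sigma\to N(0,1)$ in distribution. For $\theta=S_{at}$, this holds whenever $P(A=a,Y\le u_t,\Delta=1)$ is bounded away from zero.*

*(ii) Put $\varphi^*=\sum\omega_{at}\varphi^*_{at}$ and $\sigma_*^2=\mathrm{Var}(\varphi^*)$. With adequate references,*
$$\hat\theta=\frac1n\sum_{i=1}^n\varphi_i^*+o_p(n^{-1/2}),\qquad\hat\sigma^2=\sigma_*^2+o_p(1).$$
*Adequate references can be chosen without knowing the data distribution in two cases: when both models are correct, and when the distribution and $K$ are fixed and $X$ is Euclidean.*

*(iii) Let $\theta=S_{at}$. Fix $K$ and a distribution with $\sigma_*>0$ under which the weight model is correct. Suppose that lower limits $\tilde\theta_n$ have level $1-\alpha$ whenever the weight model is correct. Then, for every $h>0$,*
$$\limsup_nP(\tilde\theta_n>\theta-h/\sqrt n)\le\Phi(h/\sigma_*-z_\alpha).$$
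*With adequate references, $\hat\theta^-$ attains this bound. The analogous statement holds for upper limits.*

Thus the finite-sample guarantee of Proposition 2(ii) costs nothing to first order. The simultaneous band of Proposition 2(iii) has width $O_p(n^{-1/2})$, but its constant is conservative. We do not claim optimality when only the survival model is correct.

### 5.3 Calibrated inference for hazard ratios

For sequences indexed by $0,\dots,K$, let $\mathcal B(f,g)=\sum_{k=1}^Kf_{k-1}(g_{k-1}-g_k)$. Write $S_a=(S_{ak})_k$ with $S_{a0}=1$, and define
$$N_1=\mathcal B(S_0,S_1),\qquad N_0=\mathcal B(S_1,S_0),\qquad\vartheta=\frac{N_1}{N_0+N_1}.$$
Here $N_a$ is the sum of the arm-$a$ hazard probabilities with weights $S_{0,k-1}S_{1,k-1}$. Hence $\vartheta/(1-\vartheta)$ is an average hazard ratio in the sense of Kalbfleisch & Prentice (1981). Under proportional hazard probabilities, it equals the common ratio, which Xu et al. (2026) also target. Otherwise it generally differs from their Breslow–Peto summary, and it does not depend on censoring.

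Put $\bar\varphi_{a0}=1$, and let $\bar\varphi_a^{(i)}$ be the curve of evaluation subject $i$. Divide the evaluation sample into $J\ge2$ blocks of size $l\ge2$, discarding fewer than $l$ subjects. For $\vartheta'\in[0,1]$, average
$$(1-\vartheta')\,\mathcal B(\bar\varphi_0^{(i)},\bar\varphi_1^{(j)})-\vartheta'\,\mathcal B(\bar\varphi_1^{(j)},\bar\varphi_0^{(i)})\tag{13}$$
over the ordered pairs $i\ne j$ within each block. The block averages lie in $[-18L^2,18L^2]$. Their mean has the form $\hat U(\vartheta')=(1-\vartheta')\hat N_1-\vartheta'\hat N_0$.

Let $\hat\sigma(\vartheta')$ and $\mathrm{hw}(\vartheta')$ be the standard deviation and the level-$(\alpha-2\delta)$ half-width of the block averages after multiplication by $\sqrt l$. Define
$$\mathcal C=\big\{\vartheta'\in[0,1]:|\hat U(\vartheta')|\le\mathrm{hw}(\vartheta')/\sqrt l+7L\hat b\big\}.$$

**Proposition 5.** *Suppose that one model is correct in each arm and $N_0+N_1>0$.*

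*(i) For every $n$, $P(\vartheta\in\mathcal C)\ge1-2\alpha$.*

*(ii) Suppose also that Condition A holds, $l\to\infty$, $l=o(\sqrt n)$, and $N_0,N_1$ are bounded away from zero. Put $\hat\vartheta=\hat N_1/(\hat N_0+\hat N_1)$ and $\hat\varsigma=\hat\sigma(\hat\vartheta)/(\hat N_0+\hat N_1)$. If $1/\hat\varsigma=O_p(1)$, then $\sqrt n(\hat\vartheta-\vartheta)/\hat\varsigma\to N(0,1)$ in distribution, and the infimum and supremum of $\mathcal C$ equal $\hat\vartheta\mp z_\alpha\hat\varsigma/\sqrt n+o_p(n^{-1/2})$.*

In particular, rejecting when $1/2\notin\mathcal C$ gives a doubly robust test of equal survival curves, with level $2\alpha$ at every sample size.

## 6 High-dimensional estimation

Let $f(x)\in[-1,1]^p$ be known covariate functions. Fix $B_0\ge1$, and call $\beta$ *admissible* if
$$\|\beta\|_0\le s,\qquad\|\beta\|_1\le n,\qquad\sup_x|\beta^{\mathrm T}f(x)|\le B_0.$$
Consider a logistic propensity score model together with grouped Cox models for censoring and survival:
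$$G_k(x)=\frac{\exp\{-\Lambda_ke^{\beta_2^{\mathrm T}f(x)}\}}{1+e^{-\beta_1^{\mathrm T}f(x)}},\qquad m_k(x)=\exp\{-\lambda_ke^{\beta_3^{\mathrm T}f(x)}\}.\tag{14}$$
The three coefficient vectors are admissible. The baselines are unrestricted: $0\le\Lambda_1\le\dots\le\Lambda_K\le\infty$ and $\lambda_k\in[0,\infty]$. The constant censoring and survival models of Xu et al. (2026) are the cases $\beta_2=0$ and $\beta_3=0$.

**Proposition 6.** *For models (14), if $\log(2K)\le n$, then*
$$\psi_n\le C\big\{s\log(pn)+n^{1/3}\log^{2/3}(2K)\big\},$$
*where $C$ depends on $\kappa$ and $B_0$. Hence $\psi_n=o(\sqrt n)$ if $s\log(pn)=o(\sqrt n)$ and $\log K=o(n^{1/4})$.*

The grid can therefore contain many more time points than there are subjects, with no smoothness of the baselines. The reason is that Proposition 1 involves only cumulative quantities. Individual hazard probabilities need not be estimable.

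The sparsity condition cannot be relaxed by another method. The proof adapts the sparse mixture argument of Cai & Guo (2017).

**Proposition 7.** *Let $K=1$ and $f(x)=x$ on $\{-1,1\}^p$. Suppose that $n^2\le p\le e^{\sqrt n}$ and $s\log p\ge c\sqrt n$ for a constant $c>0$. There are distributions $P_0$ with $S_{11}=1/2$ under which, for arm 1, both models (14) are correct and (3) holds with $\kappa=1/4$, and which have the following property. Any upper limits $\tilde\theta_n$ for $S_{11}$ that have level $1-\alpha$ whenever the weight model is correct satisfy*
$$\liminf_nP_0\Big(\tilde\theta_n\ge S_{11}+\frac c{8\sqrt n}\Big)\ge1-\alpha.$$

A Wald limit with the properties in Proposition 4(i) violates this inequality.

These results establish what is statistically attainable. The running time is proportional to the number of tests, which for (14) is not polynomial in $n$ and $p$, and (8) requires a global optimization. The constants have not been optimized, and we make no claim about length at moderate sample sizes. Proposition 2 remains valid if a faster training method is substituted.

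# Supplementary Material

## I Preliminary results

**Verification of (M1) and (M2).** Let $\sigma$ be the true standard deviation. If $\sigma<B/(2\alpha'\sqrt N)$, Chebyshev's inequality gives (M1).

Otherwise, the Berry–Esseen error is at most $B/(2\sigma\sqrt N)\le\alpha'$, because its absolute constant is below $1/2$ (Shevtsova 2011). Moreover, with probability at least $1-\alpha'$,
$$\sigma\le\hat\sigma+B\sqrt{2\log(1/\alpha')/(N-1)}$$
(Maurer & Pontil 2009). The total error is at most $(\alpha-2\alpha')+2\alpha'$.

For (M2), note that $B/\sqrt N\to0$ implies both $\alpha'\to0$ and $B/(\alpha'\sqrt N)\to0$.

**Pathwise bounds.** Along a path, each residual sequence consists of increments of a monotone sequence, followed by at most one downward step. Therefore
$$\sum_k|d_k(\mu)|\le2,\qquad\sum_k|c_k(w)|\le2\max_kw_k.\tag{S1}$$
It follows that $|\varphi_t(q)|\le1+2L\le3L$.

The curve $t\mapsto\varphi_t(q)$ starts at 1 and has total variation at most $6L$. To see this, use the second form of (4). The sequence $w_t^qV_t$ has variation at most $2L$. For each $k$, the coefficient $1\{k\le t\}S_t^q/S_{k-1}^q$ of $c_k(w^q)$ has variation at most 2. Both bounds pass to $\bar\varphi_t$ and to $P\bar\varphi_t$.

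**Lemma S1.** *For $q,q'\in\mathcal Q$ and every path, $\max_t|\varphi_t(q)-\varphi_t(q')|\le CD(q,q')$.*

*Proof.* Let $\nu_j=E_q(R_j-V_j)/E_qR_j$ be the event hazard, and define $\nu'_j$ likewise. The denominators are monotone and at least $\kappa$, and they differ between $q$ and $q'$ by at most $2D(q,q')$. Summation by parts gives $\max_k|\sum_{j\le k}(\nu_j-\nu_j')|\le CD(q,q')$. Next,
$$\frac{S_k^{q'}}{S_k^q}-1=\sum_{j\le k}\frac{S_{j-1}^{q'}}{S_j^q}(\nu_j-\nu_j').$$
The coefficients have magnitude and variation at most $C$. A second summation by parts gives $\|S^q-S^{q'}\|_\infty\le CD(q,q')$.

The same argument applies to $G$. Since these sequences are at least $\kappa$, the bound passes to $w$ and $\mu$. Apply (4) and (S1). ∎

For the next lemma, let $N\le n$ and $y_\zeta=Z_\zeta+\lambda'Z_\zeta^2$, with $\lambda'\in\{\lambda,\lambda/2\}$. Form the first two kinds of tests in Section 5.1, with $N$ in place of $n_0$.

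**Lemma S2.** *Let $M$ and $\Gamma$ be linear functionals on bounded measurable functions of $(q,x,o)$. Suppose that $|M(v)|\le2N\|v\|_\infty$, that $\Gamma$ is positive, and that $\Gamma(1)=N$. If $\xi\ge1$ and*
$$\sum_vW_v\exp\{\eta_vM(v)-\eta_v^2\Gamma(v^2)\}\le e^\xi,\tag{S2}$$
*where $W_v$ are the initial weights, then for every $\zeta$,*
$$M(y_\zeta)\le(\lambda/4)\,\Gamma(Z_\zeta^2)+C\xi\psi_n.$$

*Proof.* By (S2), every test satisfies
$$M(v)\le\eta_v\Gamma(v^2)+\{\xi+\log(1/W_v)\}/\eta_v.\tag{S3}$$
Approximate $\zeta$ in the finest net and follow its parents to a point $\zeta_0$ at level 0. By Proposition 1(i), $y_\zeta$ is $C$-Lipschitz. The approximation error therefore contributes at most $C$ to $M(y_\zeta)$.

The link $v$ at level $j$ has $\|v\|_\infty\le C\epsilon_j$ and
$$M(v)\le C\xi\epsilon_j\sqrt{N(H_j+j+2)}.$$
This follows from (S3) if $H_j+j+2\le N$, and from $|M(v)|\le2N\|v\|_\infty$ otherwise. Since $H$ is nonincreasing and at least $\log4$, the links contribute at most $C\xi\sqrt N\int_0^{\epsilon_0}\sqrt H$ in total.

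Finally, $y_{\zeta_0}^2\le2y_\zeta^2+C\epsilon_0^2\le8Z_\zeta^2+C\epsilon_0^2$. Thus (S3) gives
$$M(y_{\zeta_0})\le8\eta_0\Gamma(Z_\zeta^2)+C(N\epsilon_0^2+H_0+\xi).$$
Add the three contributions and use $8\eta_0=\lambda/4$. ∎

## II Technical details

**Proof of Proposition 1.**

*(i)* In (6), $|w_k-w_k^q|\le2L$, $|g_k|\le2L$, $|T|\le4L$ and $0\le r\le1$. By (4) and (S1), the three terms are bounded by $4L$, $8L$ and $27Lr$. In (7), $|h_k|\le L$, and each of the two terms is bounded by $2L$.

For the Lipschitz property, take any sequence $\chi$ with $\chi_0=\chi_{t+1}=0$. Then
$$\sum_{k=1}^t\chi_kc_k(w)=-\chi_1+\sum_{k=1}^tw_k(\chi_kR_k-\chi_{k+1}V_k),$$
$$\sum_{k=1}^t\chi_kd_k(\mu)=\chi_tV_t+\sum_{k=0}^{t-1}\mu_k(\chi_kV_k-\chi_{k+1}R_{k+1}).$$
A path drops at most once. In each identity, the absolute coefficients of $w$ or $\mu$ therefore sum to at most twice the variation of $\chi$.

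The sequences $\mu_{k-1}^q$, $g_k\mu_{k-1}^q$ and $h_kw_k^q$ have variation at most $C$. Also, $g$, $h$ and $r$ are $C$-Lipschitz in the candidate. Change the candidate first in the residuals, using the identities above, and then in their coefficients, using (S1). This proves the claim.

*(ii) Weight candidates.* Put $\varepsilon_k=w_k-w_k^q$, $\nu_k=\mu_k^q-\mu_{k-1}^q$ and $Q^2=\sum_k\varepsilon_k^2\nu_k$. Under $q$, the variables $d_k(\mu^q)$ are martingale differences with variances at most $\nu_k$. The first term of (6) equals $-\tau\sum\varepsilon_kd_k(\mu^q)$. It thus has mean zero and second moment at most $Q^2$.

Applying (5) under $q$ gives
$$E_q\{\mu_{k-1}^qc_k(w)\}=S_t^q(G_k^q\varepsilon_k-G_{k-1}^q\varepsilon_{k-1}).$$
Since $\varepsilon_0=0$ and $g_k-g_{k+1}=\varepsilon_k\nu_k$, with $g_{t+1}=0$,
$$E_q\sum_kg_k\mu_{k-1}^qc_k(w)=S_t^q\sum_kG_k^q\varepsilon_k^2\nu_k\ge\kappa Q^2.$$
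Similarly, $E_qT=S_t^qG_t^q\varepsilon_t$. If $r>0$, then $\varepsilon_t\ge w_t-L=Lr$, so $E_qT\ge r$. Consequently,
$$E_qZ\le-\kappa^2Q^2-3r^2.$$
Cauchy–Schwarz gives $|g_k|\le Q$, so the second term of (6) is at most $4Q$ in absolute value. Hence $E_qZ^2\le3(Q^2+16Q^2+729L^2r^2)$, which proves (ii) for (6).

*Survival candidates.* Now put $\varepsilon_k=\mu_k-\mu_k^q$, $\nu_k=w_k^q-w_{k-1}^q$ and $Q^2=\sum_k\varepsilon_{k-1}^2\nu_k$. Under $q$, the variables $c_k(w^q)$ are martingale differences with variances $S_{k-1}^q\nu_k$. The first term of (7) again has mean zero and second moment at most $Q^2$.

By (5), $E_q\{w_k^qd_k(\mu)\}=S_k^q\varepsilon_k-S_{k-1}^q\varepsilon_{k-1}$. Since $\varepsilon_t=0$ and $h_k-h_{k-1}=\varepsilon_{k-1}\nu_k$, summation by parts yields
$$E_qZ=-\kappa\sum_kS_{k-1}^q\varepsilon_{k-1}^2\nu_k\le-\kappa^2Q^2.$$
Finally, $|h_k|\le\sqrt L\,Q$, so $E_qZ^2\le2(Q^2+4LQ^2)\le10LQ^2$. This proves (ii) for (7).

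*(iii)* All expectations here are conditional on $X$. For a true survival candidate, every $d_k(\mu)$ has mean zero and $\mu_0=S_t^*$. The claim then holds with equality.

For a true weight candidate, $G_k^*w_k=\min(1,2LG_k^*)$ is nonincreasing and starts at 1. If $w_t<2L$, it is constant up to $t$. Then every $c_k(w)$ has mean zero, $E\varphi_t(w,\mu^q)=S_t^*$, and the last term of (6) has mean $3r^2\ge0$.

If $w_t=2L$, then $r=1$. By (5), $Ec_k(w)\le0$ and $\sum_k|Ec_k(w)|\le1$. In particular, $ET\in[-1,0]$, and
$$E\varphi_t(w,\mu^q)-S_t^*=S_t^*(G_t^*w_t-1)-ET\in[-1,1].$$
The mean of the second term of (6) is at least $-2$, and the mean of the third is at least 3. Adding these bounds proves (iii). ∎

**Proof of Proposition 2.** Condition on the training sample and fix a true member of a correct model. By Proposition 1(iii), the corresponding $2K$ indices satisfy
$$\tau(P\bar\varphi_t-S_{at})\le P\bar Z_\zeta.$$

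We use the empirical Bernstein inequality (Maurer & Pontil 2009). For $N$ independent copies of a variable with range of length $B$, with probability at least $1-\delta'$, the true mean exceeds the sample mean by at most
$$\hat\sigma\sqrt{\frac{2\log(2/\delta')}N}+\frac{7B\log(2/\delta')}{3(N-1)}.$$
Apply it to these $2K$ indices with $B=78L$ and $\delta'=\delta/(2K)$. This proves (i). Part (ii) follows from (i) and (M1) by a union bound.

For (iii), write $\bar\varphi_t=1+6L(F_t^+-F_t^-)$, with $F^\pm$ nondecreasing in $t$ and taking values in $[0,1]$. Each $F^\pm$ is the conditional distribution function, given the subject's data, of an auxiliary variable with values in $\{1,\dots,K+1\}$.

The Dvoretzky–Kiefer–Wolfowitz tail bound $2e^{-2n_1y^2}$ (Massart 1990) and Jensen's inequality give
$$E\max_t|(\mathbb P_n-P)F_t^\pm|\le\sqrt{\pi/(2n_1)}.$$
Changing one subject changes $\max_t|(\mathbb P_n-P)\bar\varphi_t|$ by at most $6L/n_1$. By the bounded-differences inequality, with probability at least $1-\alpha$ this maximum is at most
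$$12L\sqrt{\pi/(2n_1)}+6L\sqrt{\log(1/\alpha)/(2n_1)}.$$
Combine this with (i). ∎

**Proof of Proposition 3.**

*Step 1: the total weight stays bounded.* The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$0\le F_i\le e,\qquad E_qF_i(q,x,\cdot)\le1.$$
Exponential weighting over $2K+1$ actions, with the stated rate and gains in $[0,e]$, has average regret at most $e\sqrt{\log(2K+1)/(2I)}\le1/n_0$. This holds for every sequence of gains (Cesa-Bianchi & Lugosi 2006, Theorem 2.2).

By (3), $q^*(x)$ is $(1-\kappa)\rho^*$ plus mass $\kappa$ at the path with $V_K=1$, for some distribution $\rho^*$. Writing $F_{ij}=F_i(q_{ij}(x),x,\cdot)$, we obtain
$$\frac1I\sum_jE_{q^*(x)}F_{ij}=\frac1I\sum_j\big\{E_{q_{ij}(x)}F_{ij}+(1-\kappa)(E_{\rho^*}-E_{\rho_j})F_{ij}\big\}\le1+\frac1{n_0}.$$

Let $\Omega_i$ be the total weight after subject $i$. By Jensen's inequality,
$$\Omega_i\le\Omega_{i-1}I^{-1}\sum_jF_i(q_{ij}(X_i),X_i,O_i).$$
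Thus $E\Omega_{n_0}\le e$, and $\Omega_{n_0}\le e^\xi$ except with probability $e^{1-\xi}$.

*Step 2: calibration in the training sample.* Define
$$\Sigma(v)=\sum_iI^{-1}\sum_jv(q_{ij}(X_i),X_i,O_i).$$
Define $\Gamma_1(v)$ in the same way, replacing each summand by its expectation over the path under $q_{ij}(X_i)$.

On the event in Step 1, (S2) holds for $M=\Sigma-\Gamma_1$ and $\Gamma=\Gamma_1$. Proposition 1(ii) gives $\Gamma_1(y_\zeta)\le-\lambda\Gamma_1(Z_\zeta^2)$. Lemma S2 therefore yields
$$\Sigma(y_\zeta)\le C\xi\psi_n\quad\text{for all }\zeta.\tag{S4}$$

*Step 3: calibration in the population.* Put $\Gamma_2(v)=n_0P\bar v$. The maps $q_{ij}$ depend only on subjects before $i$, so $\Gamma_2(v)$ is the sum of the successive conditional means of the terms of $\Sigma(v)$. For each test, the inequality used in Step 1 gives
$$E\exp\big[\eta_v\{\Gamma_2(v)-\Sigma(v)\}-\eta_v^2\Gamma_2(v^2)\big]\le1.$$
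Hence (S2) holds for $M=\Gamma_2-\Sigma$ and $\Gamma=\Gamma_2$, except with probability $e^{-\xi}$. By Lemma S2 and (S4),
$$P\bar Z_\zeta+\tfrac34\lambda\,P\overline{Z_\zeta^2}\le C\xi\psi_n/n_0\quad\text{for all }\zeta.\tag{S5}$$

*Step 4: the evaluation sample.* Condition on the training sample. Apply the same argument with $\lambda'=\lambda/2$, $M(v)=n_1(\mathbb P_n-P)\bar v$ and $\Gamma(v)=n_1P\bar v$. Except with probability $e^{-\xi}$, Lemma S2 and (S5) give
$$\mathbb P_n\bar Z_\zeta+\tfrac12\lambda\,\mathbb P_n\overline{Z_\zeta^2}\le C\xi\psi_n/n_0\quad\text{for all }\zeta.$$
Since $\hat\sigma_\zeta^2\le2\mathbb P_n\overline{Z_\zeta^2}$,
$$\hat\sigma_\zeta\sqrt{2\ell/n_1}\le\tfrac12\lambda\,\mathbb P_n\overline{Z_\zeta^2}+\frac{2\ell}{\lambda n_1}.$$
Substitute these bounds into (8) and use $\ell\le\psi_n+\log(1/\delta)$. This proves (11).

*Step 5: references.* Let $q^\circ$ attain the minimum in (12), and let $v$ be its test. The bound $\Omega_{n_0}\le e^\xi$, together with $|\Sigma(v)-\Gamma_1(v)|\le2n_0$, implies
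$$\Sigma(v)-\Gamma_1(v)\le C\xi\sqrt{n_0\log(2|\mathcal R|)}.$$
At each $x$, the definition of $v$ gives
$$E_{q^*}v-E_qv\ge D(q,q^\circ)-D(q^\circ,q^*)\ge D(q,q^*)-2D(q^\circ,q^*).$$
By Azuma's inequality, except with probability $e^{-\xi}$,
$$\frac1{n_0I}\sum_{i,j}PD(q_{ij},q^*)\le2PD(q^\circ,q^*)+C\xi\sqrt{\log(2|\mathcal R|)/n_0}.$$
Lemma S1, Jensen's inequality and $D\le1$ now give (12). The total failure probability is at most $(e+3)e^{-\xi}$. ∎

**Proof of Proposition 4.**

*(i)* Condition A gives $n_0=o(n)$ and $\sqrt n(\psi_n+\log n)/n_0\to0$. By Propositions 2 and 3, both $\hat b$ and the conditional bias are $o_p(n^{-1/2})$. The expansion follows from (M2).

Given the training sample, $\hat\theta$ averages independent bounded variables. Their sample variance is consistent, and the Berry–Esseen theorem gives the normal limit.

For the last assertion, use the first form of (4). It gives $\varphi_t(q)\ge1$ when $V_t=1$. If an event is observed at a step $j\le t$, monotonicity of the weights gives $\varphi_t(q)\le\mu_0^q(1-w_j^q)\le0$. The conditional variance of $\bar\varphi_t$ is therefore at least half the smaller of the probabilities of these two events.

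*(ii)* By (12) and a conditional variance bound, replacing $\bar\varphi$ by $\varphi^*$ in the centered evaluation mean changes it by $o_p(n^{-1/2})$. Since $n_0=o(n)$, replacing the evaluation mean of $\varphi^*$ by its full-sample mean has the same order. Convergence of the variance also follows from (12).

Suppose that both models are correct. Pair each weight member with each survival member of the level-0 net at $t=K$, and use as references the path distributions that they generate through (2). Then $\log|\mathcal R|\le2H_0\le4\psi_n=o(n_0)$, and $\epsilon_0^2\le2\psi_n/n\to0$.

By (3), for large $n$ the pair nearest the truth has untruncated weights. Its $G_k=1/w_k$ and $S_k=\mu_0/\mu_k$ are within $C\epsilon_0$ of the true values. The probability of an observed event by step $k$ is $\sum_{j\le k}G_j(S_{j-1}-S_j)$, and the probability of any exit by that step is $1-G_kS_k$. Summation by parts gives $D(q^\circ,q^*)\le C\epsilon_0$.

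For a fixed distribution, enumerate the maps that take rational path distributions as values and are constant on each of finitely many disjoint dyadic cubes and on the complement of their union. These maps are dense in $L^1$ for every distribution of $X$. The first $n_0$ of them are adequate references.

*(iii)* Let $m_k^*,w_k^*,\mu_k^*$ denote the true values. Leave the treatment and censoring mechanisms unchanged. Multiply the density of $X$ by $1+\varepsilon(\mu_0^*-\theta)$, and for $k\le t$ replace $m_k^*$ by
$$m_k^*+\varepsilon w_k^*\mu_k^*m_k^*(1-m_k^*).$$
For small $|\varepsilon|$, this defines a distribution under which the weight model is correct. Its likelihood ratio is a polynomial in $\varepsilon$ with bounded coefficients. By (4), its score is $\varphi_t^*-\theta$. The derivative of the target is
$$\mathrm{Var}(\mu_0^*)+E\sum_{k\le t}S_{k-1}^*w_k^*(\mu_k^*)^2m_k^*(1-m_k^*)=\sigma_*^2.$$

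Take $\varepsilon=-h'/(\sigma_*^2\sqrt n)$ with $h'>h$. For large $n$, the event $\{\tilde\theta_n>\theta-h/\sqrt n\}$ has probability at most $\alpha$ under this distribution. By local asymptotic normality and the Neyman–Pearson lemma, its limiting probability at $\varepsilon=0$ is at most $\Phi(h'/\sigma_*-z_\alpha)$. Let $h'\downarrow h$. Attainment follows from (i) and (ii). ∎

**Proof of Proposition 5.**

*(i)* The pathwise bounds show that (13) is at most $3L\cdot6L$ in absolute value. Given the training sample, the block averages are independent and identically distributed. Because $i\ne j$, their mean is obtained by replacing each curve in (13) by $\tilde S_a=P\bar\varphi_a$.

With probability at least $1-2\delta$, both curves $\tilde S_a$ are within $\hat b$ of $S_a$. By bilinearity,
$$\mathcal B(\tilde S_0,\tilde S_1)-N_1=\mathcal B(\tilde S_0-S_0,\tilde S_1)+\mathcal B(S_0,\tilde S_1-S_1).$$
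The first term is at most $6L\hat b$ in absolute value. The second is at most $\hat b$ by summation by parts. The same holds for $N_0$. At $\vartheta'=\vartheta$, the mean is therefore at most $7L\hat b$ in absolute value. Apply (M1) in both directions.

*(ii)* Continue to condition on the training sample. By Hoeffding's decomposition, each block average is the sum of three terms: its mean, the block mean of a centered bounded function $\chi_{\vartheta'}$ of one subject, and a centered remainder with variance $O(l^{-2})$. The average remainder across blocks has variance $O\{1/(ln)\}=o(1/n)$.

The rescaled block averages have range $O(\sqrt l)=o(\sqrt J)$ and bounded variance. Chebyshev's inequality gives $\hat\sigma^2(\vartheta')=P\chi_{\vartheta'}^2+o_p(1)$. This is uniform in $\vartheta'$, because (13) is affine in $\vartheta'$. By (M2) and (11), membership in $\mathcal C$ is equivalent to
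$$(\hat N_0+\hat N_1)|\vartheta'-\hat\vartheta|\le z_\alpha\hat\sigma(\vartheta')/\sqrt n+o_p(n^{-1/2}),$$
with a remainder uniform in $\vartheta'$.

Now $\hat N_a=N_a+O_p(n^{-1/2})$, and $\hat\sigma(\cdot)$ is Lipschitz with constant $O_p(1)$. This gives the endpoints. The conditional Berry–Esseen theorem applied to $\chi_\vartheta$ gives the normal limit. ∎

**Proof of Proposition 6.** Admissible coefficient vectors can be covered to $\ell_1$-radius $\epsilon$ by $\exp\{Cs\log(2pn/\epsilon)\}$ balls. For $|y|\le B_0$, the function $\exp(-\Lambda e^y)$ is 1-Lipschitz in $y$. It is also $e^{2B_0}$-Lipschitz in $\exp(-\Lambda e^{-B_0})\in[0,1]$.

Apply this with $\Lambda=\Lambda_k$ for the weight model and $\Lambda=\sum_{j=k+1}^t\lambda_j$ for the survival model. In both cases, the transformed baseline is monotone in $k$. Rounding such sequences to multiples of $\epsilon$ produces at most $\exp\{C\epsilon^{-1}\log(2K)\}$ different sequences. Truncated weights are $4L^2$-Lipschitz in $G$. Hence, for $\epsilon\le1$,
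$$H(\epsilon)\le C\big\{s\log(2pn/\epsilon)+\epsilon^{-1}\log(2K)\big\}.$$
Substitute $\epsilon=\{\log(2K)/n\}^{1/3}$ into (10), and use $\epsilon\sqrt{ns\log(pn)}\le n\epsilon^2+s\log(pn)$. ∎

**Proof of Proposition 7.** Let $X$ be uniform on $\{-1,1\}^p$, with no censoring before $u_1$. Under $P_0$, treatment and survival in arm 1 each have probability $1/2$, independently of $X$. The outcome distribution in arm 0 is held fixed throughout.

Put $s'=\lceil c\sqrt n/\log p\rceil\le s$ and $\rho=\sqrt{\log p/n}$. Then $s'\rho\to0$, and $s'^2\le n$ for large $n$. For a set $\mathcal I$ of $s'$ coordinates, define $P_{\mathcal I}$ by
$$\pi(x)=P(A=1\mid X=x)=\frac1{1+\exp(-\rho\sum_{j\in\mathcal I}x_j)},\qquad S_1^*(x)=\frac1{4\pi(x)}.$$
For large $n$, this is a valid distribution and the weight model is correct. Its target is
$$\frac{1+(\cosh\rho)^{s'}}4\ge\frac12+\frac{s'\rho^2}8\ge\frac12+\frac c{8\sqrt n}.$$

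Put $\chi_{\mathcal I}=2\pi-1$. The one-subject likelihood ratio to $P_0$ is $1$ for treated survivors, $1+2\chi_{\mathcal I}$ for treated subjects with an event, and $1-\chi_{\mathcal I}$ for controls. The inner product of two such ratios is $1+\frac32E(\chi_{\mathcal I}\chi_{\mathcal I'})$.

Given the coordinates in $\mathcal I\cap\mathcal I'$, the two functions $\chi$ are independent. Each conditional mean is centered and is $\frac12$-Lipschitz in $\rho\sum_{j\in\mathcal I\cap\mathcal I'}X_j$. Therefore $E(\chi_{\mathcal I}\chi_{\mathcal I'})\le\rho^2|\mathcal I\cap\mathcal I'|/4$.

Mix $P_{\mathcal I}^n$ uniformly over $\mathcal I$. The second moment of its likelihood ratio to $P_0^n$ is at most
$$E\exp\big(3n\rho^2|\mathcal I\cap\mathcal I'|/8\big)\le\exp\big(s'^2p^{-5/8}\big)\le\exp(p^{-1/8})\to1.$$
The first inequality bounds the hypergeometric moment generating function by the binomial one.

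The mixture thus approaches $P_0^n$ in total variation. Under every component, $\tilde\theta_n\ge1/2+c/(8\sqrt n)$ with probability at least $1-\alpha$. The same holds in the limit under $P_0$. ∎
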